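# Amortizing Collapsed Variational Inference: When, and at What Cost?

Claude

*Autonomous unpublished manuscript*

## Abstract

Factorized variational inference (F-VI) fits one factor per latent variable. Amortized variational inference (A-VI) computes each factor from the corresponding observation. Margossian and Blei showed that the two reach the same optimum on every simple hierarchical model, provided the approximation makes the global parameter independent of the local variables. We determine how much of this guarantee survives without that restriction, that is, when the global parameter is integrated out.

Let the local variables have $K$ states. The amortization gap vanishes for all models and all data if and only if $K\le3$. For larger $K$, a value observed $m$ times can open a gap whenever $2\le m\le K-2$, and cannot once $m\ge CK\log K$. When every value is observed $m\ge2$ times and $K/m\to\infty$, the worst-case gap per value is $(1+o(1))\frac{m^2}{2m-1}\log(K/m)$, uniformly in $m$. On $N$ observations drawn from the model, the gap can be of order $N\log K$. The upper bounds hold for any prior and likelihood.

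## 1 INTRODUCTION

A *simple hierarchical model* describes observations $\mathbf x=x_{1:N}$ through local latent variables $\mathbf z=z_{1:N}$ and a global parameter $\theta$,

$$p(\theta,\mathbf z,\mathbf x)=p(\theta)\prod_{n=1}^N p(z_n\mid\theta)\,p(x_n\mid z_n,\theta).\tag{1}$$

In this paper each $z_n$ takes one of $K\ge2$ states, as in mixture and topic models. The parameter $\theta$ is arbitrary.

Variational inference approximates the posterior by the closest member of a family, in Kullback–Leibler (KL) divergence. F-VI uses the family $q_0(\theta)\prod_n q_n(z_n)$. A-VI adds the constraint $q_n=f(x_n)$ for an *inference function* $f$. The resulting increase in KL is the *amortization gap* (Cremer et al., 2018). Margossian and Blei (2024, Theorem 3.4) proved that, for every model of the form (1), some inference function makes the gap zero.

Their family makes the local variables independent of one another, and also independent of $\theta$. Only the first property is needed to define A-VI. Dropping the second gives

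$$q(\theta,\mathbf z)=q(\theta\mid\mathbf z)\prod_{n=1}^N q_n(z_n).\tag{2}$$

The best choice of $q(\theta\mid\mathbf z)$ is the exact conditional, so optimizing over (2) amounts to running F-VI on $p(\mathbf z\mid\mathbf x)$. This is *collapsed* variational inference. It is already amortized in practice: the algorithm of Teh et al. (2006) keeps one factor per distinct document–word pair. Does the guarantee extend to this family, and how much is lost when it does not?

First, we show that the guarantee extends in full exactly when $K\le3$. For larger $K$, the answer depends on the number $m$ of times a value is observed. Moderate repetition can open a gap, and heavy repetition closes it again. We locate the transition up to a logarithmic factor.

Second, we bound the gap and construct models that attain the optimal leading constant. The table shows the worst case for a single repeated value. Here $C$ is a universal constant.

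| Regime | Worst-case gap, in nats |
|---|---|
| $m\ge2$ and $K/m\to\infty$ | $(1+o(1))\frac{m^2}{2m-1}\log(K/m)$ |
| $2\le m\le K-2$ | positive, and at most $K-1$ |
| $m\ge K-1$ | at most $CKe^{-m/(CK)}$ |
| $m\ge CK\log K$, or $K\le3$ | exactly zero |

**Plan.** §2 reduces the problem to product approximations of mixtures of i.i.d. laws. §3 studies when the gap closes, and §4 studies its size. The longer proofs are in Appendix A.

**Related work.** The closest work is that of Margossian and Blei (2024), from which we take the question and the focus on equal observations. Their converse theorem concerns all distributions on a given graph. Collapsing generally makes the graph on $\mathbf z$ complete, so that theorem does not say which collapsed models can be amortized. Agrawal and Domke (2021) let each local factor depend on $\theta$. Their objective, unlike ours, still separates over observations.

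Mukherjee and Blei (2008) bound the advantage of collapsed over uncollapsed inference in latent Dirichlet allocation (LDA). Zhong et al. (2025) bound the error of both methods for categorical latent variables, with tight rates for LDA. These results concern unconstrained factors, whereas we study the cost of tying them. Marks et al. (2026) derive symmetry guarantees for variational optima under a uniqueness assumption. Our objective is nonconvex and can have many minimizers.

Our main tool builds on two convex-order comparisons of Hoeffding. One compares Bernoulli sums with binomials (1956), and already implies our result for $K=2$. The other compares sampling without and with replacement (1963). Resampling from an empirical distribution is the device behind the finite de Finetti theorem of Diaconis and Freedman (1980). Han and Niles-Weed (2024) compare a shuffled product law with its i.i.d. counterpart in $\chi^2$ divergence. Here we need an exact convex-order comparison, because the log posterior is unbounded.

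## 2 PRELIMINARIES

Logarithms are natural, $H$ is entropy, and $e_a$ is the point mass at state $a$. Label the distinct observed values $v=1,\dots,V$. The $m_v$ indices with $x_n=v$ form a *group*.

Assume $0<p(\mathbf x)<\infty$. Write $\pi$ for the posterior of $\theta$, and $p_{\theta,v}$ for the law of $z_n$ given $\theta$ and $x_n=v$. The collapsed posterior is

$$P(\mathbf z)=\int\prod_{n=1}^N p_{\theta,x_n}(z_n)\,\pi(d\theta),$$

and the objective is

$$D(q_{1:N})=\mathrm{KL}\Big(\prod_n q_n\,\Big\|\,P\Big)=-\mathbb E_q\log P(\mathbf z)-\sum_n H(q_n).$$

**Definition 2.1.** Let $D_{\rm F}$ be the minimum of $D$ over all categorical factors. Let $D_{\rm A}$ be its minimum over factors that are equal within each group. The amortization gap is $\Delta=D_{\rm A}-D_{\rm F}$.

Both minima exist by lower semicontinuity, and suitable point masses show that both are finite. We place no restriction on the inference function, so a lower bound on $\Delta$ applies to every architecture. In the terminology of Margossian and Blei, an *ideal inference function* exists exactly when $\Delta=0$.

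Exchangeability alone gives no bound on $\Delta$. For one group of size two, the uniform law on $\{(1,2),(2,1)\}$ would have $D_{\rm A}=\infty$. Collapsed posteriors have an additional property.

**Proposition 2.2.** Take $m$ indices from one group and fix all other latent variables. Then $\log P=\Phi(S)$, where $S=\sum_{i=1}^m e_{z_i}$ is the count vector and $\Phi:\mathbb R_+^K\to[-\infty,0]$ is convex.

*Proof.* Absorb the fixed variables into a sub-probability measure $\nu$. Then $\Phi(s)=\log\int\prod_a p_{\theta,v}(a)^{s_a}\,\nu(d\theta)$, with $0^0=1$. Convexity is Hölder's inequality. ∎

Lower bounds can be built one group at a time.

**Proposition 2.3.** For each $v$, let $P_v=\int p_{\theta_v}^{\otimes m_v}\,\pi_v(d\theta_v)$ be a mixture of i.i.d. laws on $K$ states. Some simple hierarchical model has collapsed posterior $\prod_vP_v$. Its gap is the sum of the gaps of the $P_v$.

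*Proof.* Draw $\theta_v\sim\pi_v$ independently, and set $p(z_n=a,x_n=v\mid\theta)=p_{\theta_v}(a)/V$. The observations are uniform and independent of $\theta$. The posterior is therefore as claimed, and $D$ is a sum over groups. ∎

*Remark 2.4.* Our examples have zero probabilities, but the gaps do not depend on them. Replace each $p_{\theta_v}$ by $(1-\delta)p_{\theta_v}+\delta/K$. The new posterior is at least $(1-\delta)^NP$, so $D_{\rm F}$ grows by at most $o(1)$ as $\delta\to0$. By compactness and joint lower semicontinuity of KL, $D_{\rm A}$ falls by at most $o(1)$.

## 3 EXISTENCE OF AN IDEAL INFERENCE FUNCTION AFTER COLLAPSING

We begin with a way to merge the factors $q_1,\dots,q_m$ of equal observations. Their average $\bar q$ does not work in general, since $\bar q^{\otimes m}$ can charge configurations that $P$ forbids. We use a random factor instead.

A *cell decomposition* is a representation

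$$q_i=\mu_0+\sum_{c=1}^k h_c\,\mu_{ic},\qquad i=1,\dots,m,\qquad k\le m.$$

Here $\mu_0$ is a nonnegative vector, $h_c>0$ is the mass of cell $c$, and each $\mu_{ic}$ is a probability vector. Draw a uniform injection $\sigma:[k]\to[m]$. Given $\sigma$, draw independent states $w_c\sim\mu_{\sigma(c),c}$. The *merged factor* is

$$q=\mu_0+\sum_{c=1}^k h_c\,e_{w_c}.$$

**Lemma 3.1 (merging rule).** Let $q_1,\dots,q_m$ belong to one group, and hold all other factors fixed. For any cell decomposition,

$$\mathbb E\,D(q,\dots,q)\le D(q_1,\dots,q_m)+m\,\mathbb E\,\mathrm{KL}(q\|\bar q)-\sum_{i=1}^m\mathrm{KL}(q_i\|\bar q).$$

*Proof.* See Appendix A.1. ∎

The last two terms do not involve the model. It therefore suffices to find a decomposition whose merged factor fluctuates less than the original factors do.

**Theorem 3.2.** There is a universal constant $C$ such that the following hold.

1. Suppose that $K\le3$, or that every $m_v$ is either $1$ or at least $CK\log K$. Then, for every simple hierarchical model, every minimizer of $D$ gives equal factors to equal observations. In particular, $\Delta=0$.
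2. Suppose that $2\le m_v\le K-2$ for some $v$. Then some simple hierarchical model has $\Delta>0$ on these data.

*Proof.* See Appendix A.4 for item 1 and §3.1 for item 2. ∎

We outline the proof of item 1. For $K\le3$, any two factors differ by at most two transfers of mass, and each transfer becomes a cell.

For larger $K$, we cut the mass of $\bar q$ into cells and obtain each $q_i$ by moving cells between states at random. Small deviations from $\bar q$ must be carried by small cells, or the merged factor is too noisy. Cells at $O(\log m)$ dyadic scales suffice, which gives $O(K\log m)$ cells in all. The requirement $k\le m$ then yields the threshold. The proof gives $C=10^6$, which we have not optimized.

### 3.1 EXAMPLE: A GAP WITH FOUR STATES

Take states $0,1,\dots,L$, where $L=K-1$. Let $\theta$ be uniform on $[L]$, and let $p_\theta=s\,e_0+(1-s)e_\theta$ with $0<s<1$. Consider one group of size $m\ge2$.

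F-VI can set $q_1=\mathbb E\,p_\theta$ and $q_2=\dots=q_m=e_0$. This gives $D_{\rm F}\le-(m-1)\log s$.

Two different nonzero states never occur together under $P$. A shared factor with finite KL is therefore supported on $\{0,a\}$ for some $a$. Hence

$$D_{\rm A}\ge-\log P(\{0,a\}^m)=-\log\frac{1+(L-1)s^m}{L},$$

and so

$$\Delta\ge\log\frac{Ls^{m-1}}{1+(L-1)s^m}.$$

At $s=1$, the right side vanishes and has derivative $m/L-1$. If $m\le K-2$, this derivative is negative, so $\Delta>0$ for $s$ slightly below $1$. With Proposition 2.3, this proves item 2 of Theorem 3.2. For $K=4$, $m=2$ and $s=1/\sqrt2$, we get $\Delta\ge\frac12\log\frac98$.

### 3.2 EXAMPLE: MIXTURES AND TOPIC MODELS

Some standard models have no gap for any $K$.

**Proposition 3.3.** Suppose that $P>0$ and that, on count vectors, the function in Proposition 2.2 always has the form $\sum_a\psi_a(S_a)$ with each $\psi_a$ convex. Then every minimizer of $D$ gives equal factors to equal observations.

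*Proof.* We use Hoeffding's (1956) averaging argument. Let $q_1\ne q_2$ belong to one group, and condition on all other latent variables. Then $\mathbb E\psi_a(S_a)$ is an affine function of $q_1(a)+q_2(a)$, plus $q_1(a)q_2(a)$ times a nonnegative second difference. Averaging the two factors preserves each sum and does not decrease any product. It also strictly increases the entropy, so it lowers $D$. ∎

Consider a mixture with Dirichlet weights, independent component priors and positive likelihoods. With $N_a=|\{n:z_n=a\}|$,

$$P(\mathbf z)\propto\prod_a\Gamma(\alpha_a+N_a)\int\prod_{n:z_n=a}p(x_n\mid\theta_a)\,p(d\theta_a).$$

Each term is log-convex in $S_a$, so the proposition applies. It applies in the same way to LDA, with $x_n$ a document–word pair. Thus sharing factors as in Teh et al. (2006) loses nothing for the exact collapsed objective.

## 4 SIZE OF THE AMORTIZATION GAP

Define

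$$G=\sum_{v:\,m_v\ge2}\frac{m_v^2}{2m_v-1}\,\log\frac K{m_v}.$$

**Theorem 4.1.**

1. For every simple hierarchical model and every data set,
$$\Delta\le\sum_{v:\,m_v\ge2}\min\Big\{m_v\log\Big(1+\frac{K-1}{m_v}\Big),\ CKe^{-m_v/(CK)}\Big\}.$$
2. For every $\varepsilon>0$ there is an $R_\varepsilon$ with the following property. If $K\ge R_\varepsilon m_v$ for all $v$, then some simple hierarchical model has $\Delta\ge(1-\varepsilon)G$. If, in addition, every $m_v\ge2$, then every such model has $\Delta\le D_{\rm A}\le(1+\varepsilon)G$.

*Proof.* See §4.1 and Appendices A.4–A.6. ∎

*Remark 4.2.* By item 1, each repeated value costs at most $K-1$ nats. Item 2, with $m_v$ a small constant multiple of $K$, shows that this order is attained. If some values are observed only once, the bounds still match within a factor $2+o(1)$ as $K/\max_v m_v\to\infty$.

### 4.1 EXAMPLE: POSITIONS WITH UNKNOWN LABELS

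This example proves the lower bound for fixed $m\ge2$. States are pairs $(j,\ell)\in[M]\times[L]$, where $m$ divides $M$ and $ML\le K$. Let $\theta$ be uniform on $[L]^M$, and let $p_\theta$ be uniform on $\{(j,\theta_j):j\in[M]\}$.

If two draws give different labels to one position, then $P(\mathbf z)=0$. Otherwise $P(\mathbf z)=M^{-m}L^{-u}$, where $u$ is the number of distinct positions drawn.

F-VI can split the positions into $m$ equal parts and let $q_i$ be uniform on the states whose position lies in part $i$. This gives $D_{\rm F}\le m\log m$.

A shared factor with finite KL must use at most one label per position. If it gives mass $t_j$ to position $j$, then

$$D=\sum_{j=1}^M\Big[m\,t_j\log(Mt_j)+\big(1-(1-t_j)^m\big)\log L\Big].$$

Fix $0<\delta<1/m$. A term with $t_j\ge\delta$ is at least $t_j[m\log(M\delta)+\log L]$. A term with $t_j<\delta$ is at least $t_j\,m(1-m\delta)\log L-m/(eM)$. Therefore

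$$D_{\rm A}\ge\min\big\{m\log(M\delta)+\log L,\ m(1-m\delta)\log L\big\}-m/e.$$

Take $L=\lfloor K^{m/(2m-1)}\rfloor$, $M=m\lfloor K^{(m-1)/(2m-1)}/m\rfloor$ and $\delta=1/\log K$. As $K\to\infty$,

$$\Delta\ge(1-o(1))\,\frac{m^2}{2m-1}\log K.\tag{3}$$

For two equal observations, F-VI is thus within $2\log2$ nats of the posterior, while every inference function loses about $\frac43\log K$ nats.

**Corollary 4.3.** There is a constant $c>0$ with the following property. For each $K\ge4$ and each $N$, there is a simple hierarchical model such that, for $N$ observations drawn from it, $\Delta\ge cN\log K$ with probability tending to one as $N\to\infty$.

*Proof.* By §3.1 and (3), there is a mixture whose gap at $m=2$ is at least $c'\log K$, for a universal $c'>0$. Use it for every value in the model of Proposition 2.3, with $V=N$. The observations are uniform on $[N]$, so the number of values seen exactly twice, divided by $N$, converges in probability to $1/(2e)$. All other groups have nonnegative gaps. ∎

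## 5 DISCUSSION

For simple hierarchical models, lossless amortization depends on how the approximation treats the global parameter. Once that parameter is integrated out, F-VI can gain by assigning different roles to identical observations. An inference function cannot do this. Theorems 3.2 and 4.1 describe when this gain exists and how large it can be.

We have not found the exact threshold in Theorem 3.2. It lies between $m=K-1$ and $m=O(K\log K)$, and we conjecture that the lower end is correct. Lemma A.1 rules out, for $m\ge K-1$, any optimum with exactly two distinct factors in the group. The example of §3.1 is therefore the best possible of that kind. The first open case is $K=4$, $m=3$.

Our results concern global optima over unrestricted categorical factors. The merged factor need not belong to a smaller parametric family, so Gaussian factors would require a different argument.

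## A MISSING PROOFS

We write $\langle\cdot\rangle$ for the average over $i\in[m]$, and $\langle X;E\rangle$ for the average of $X\mathbf 1_E$.

### A.1 Merging rule

Let $h_0$ be the mass of $\mu_0$. If $h_0>0$, put $\mu_{i0}=\mu_0/h_0$ for every $i$.

Draw i.i.d. labels $\kappa_1,\dots,\kappa_m$ with $\Pr(\kappa_j=c)=h_c$, and an independent uniform permutation $\tau$ of $[m]$. Given these, draw $z_j\sim\mu_{\tau(j),\kappa_j}$ independently. Given $\tau$ alone, the $z_j$ are independent with laws $q_{\tau(j)}$. So $S=\sum_je_{z_j}$ has the law of the counts under the original factors.

For each $c\ge1$ that occurs as a label, choose a representative $\iota(c)$ uniformly from $\{j:\kappa_j=c\}$. Since $k\le m$, we can extend $\iota$ to an injection $[k]\to[m]$ by a fixed rule. Set $\sigma=\tau\circ\iota$. Let $w_c=z_{\iota(c)}$ if $c$ occurs as a label. Otherwise, draw $w_c\sim\mu_{\sigma(c),c}$ afresh.

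Condition on $\kappa$, on $\iota$, and on the $z_j$ with label $0$. Then $\sigma$ is a uniform injection, and given $\sigma$ the $w_c$ are independent with laws $\mu_{\sigma(c),c}$. Thus $(\sigma,w)$ has the law required for the merged factor. It is also independent of the labels and the $z_j$ with label $0$.

Define $z_j'=w_{\kappa_j}$ if $\kappa_j\ge1$, and $z_j'=z_j$ otherwise. Given $(\sigma,w)$, the $z_j'$ are i.i.d. with law $q$. Let $S'$ be their count vector. Within each cell, all values have been replaced by copies of one uniformly chosen value. Hence

$$\mathbb E[S'\mid\kappa,\tau,z_1,\dots,z_m]=S.$$

By Proposition 2.2 and Jensen's inequality, $\mathbb E\Phi(S')\ge\mathbb E\Phi(S)$ for each value of the other latent variables. So the term $-\mathbb E_q\log P$ does not increase on average.

Finally, $\mathbb Eq=\bar q$, so the expected loss of entropy is

$$\sum_iH(q_i)-m\,\mathbb EH(q)=m\,\mathbb E\,\mathrm{KL}(q\|\bar q)-\sum_i\mathrm{KL}(q_i\|\bar q).\qquad∎$$

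### A.2 Two distinct factors

**Lemma A.1.** Suppose that $K\le m+1$ and that $q_1,\dots,q_m$ take exactly two values. Then some cell decomposition satisfies $\mathbb E\,\mathrm{KL}(q\|\bar q)<\langle\mathrm{KL}(q_i\|\bar q)\rangle$.

*Proof.* Call the two values $\alpha$ and $\beta$, and let $\mu_0$ be their coordinatewise minimum. The vectors $\alpha-\mu_0$ and $\beta-\mu_0$ have equal mass and disjoint supports. Match them greedily. Each step exhausts at least one state and the last exhausts two, so we get at most $K-1$ pairs $(a_c,b_c)$ with masses $h_c$. Split pairs until there are exactly $m$. Set $\mu_{ic}=e_{a_c}$ if $q_i=\alpha$, and $\mu_{ic}=e_{b_c}$ otherwise.

Each $q(a)$ lies between $\alpha(a)$ and $\beta(a)$ and has mean $\bar q(a)$. Concavity of $-t\log t$ gives $\mathbb EH(q)\ge\langle H(q_i)\rangle$.

Since $2m>K$, two cells share an endpoint $a$. With positive probability, $\sigma$ sends them to factors with different values. Then $q(a)$ lies strictly between $\alpha(a)$ and $\beta(a)$, so the inequality is strict. ∎

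### A.3 A multiscale decomposition

**Lemma A.2.** Let $J\ge0$ be an integer with $10^4K(J+2)\le m$. Put $\gamma=0$ if $2^J\ge m$, and $\gamma=2^{-J}$ otherwise. If $q_1,\dots,q_m$ are not all equal, some cell decomposition satisfies

$$\mathbb E\,\mathrm{KL}(q\|\bar q)<\langle\mathrm{KL}(q_i\|\bar q)\rangle+\gamma.$$

*Proof.* Write $\bar q_a=\bar q(a)$, and discard states with $\bar q_a=0$. Set

$$d_{ia}=q_i(a)-\bar q_a,\qquad y_{ia}=d_{ia}/\bar q_a,\qquad\eta=\frac1{4K},\qquad r=2000,\qquad T=200.$$

The positive and negative parts of $d$ satisfy $\langle d_{ia}^+\rangle=\langle d_{ia}^-\rangle\le\bar q_a$.

**Step 1: blocks.** Call a state $a$ *light* if $\bar q_a<\eta$, and *heavy* otherwise. We have $\sum_a\lfloor\bar q_a/(2\eta)\rfloor\ge K$. So we can give each light state $b$ a *host* $o(b)$, in such a way that each $a$ hosts at most $\lfloor\bar q_a/(2\eta)\rfloor$ states. Every host has mass at least $2\eta$.

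For each light $b$, set aside a block of mass $\eta$ from its host, called the *reservoir* of $b$. Each state $a$ retains mass $\rho_a\ge\bar q_a/2$. Cut this into $n_a=\lceil\rho_a/\eta\rceil$ equal *ordinary* blocks.

There are at most $1/\eta+K=5K$ blocks in all. The *home* of a block is the state its mass came from. With $\eta_a=\min(\eta,\bar q_a)$, every block with home $a$ has mass at most $\eta_a$, and

$$1/n_a\le2\eta_a/\bar q_a.\tag{4}$$

**Step 2: demands.** Put $g_{ib}=d_{ib}$ if $b$ is light and $0<d_{ib}\le\eta$. Put $g_{ib}=0$ otherwise. Define

$$q_i'=\bar q+\sum_{b\text{ light}}g_{ib}\,(e_b-e_{o(b)}),\qquad s_{ia}=\big(q_i'(a)-q_i(a)\big)^+.$$

Then $s_{ia}\le d_{ia}^-$ and $s_{ia}\le q_i'(a)$. Also, $s_{ia}>0$ implies $g_{ia}=0$.

Give each block *demands* $f_1,\dots,f_m$. For the reservoir of $b$, let $f_i=g_{ib}$. For an ordinary block of $a$, let $f_i=s_{ia}/n_a$ if $s_{ia}\le\rho_a$, and $f_i=0$ otherwise. No demand exceeds the mass of its block.

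**Step 3: cells.** Identify a block of mass $\lambda$ with $[0,\lambda]$, and let $F=\max_if_i$. Cut the block at $F,F/2,\dots,F2^{-J}$, and cut each piece of positive length into $r$ equal cells. The total number of cells is at most $5Kr(J+2)\le m$. A cell with home $a$ has mass at most $\eta_a/r$.

To *serve* a demand $f_i>0$, take the smallest cut point $\ell\ge f_i$, and move each cell in $[0,\ell]$ with probability $f_i/\ell$. The expected mass moved is $f_i$.

If $\ell>F2^{-J}$, the pieces in $[0,\ell]$ have length at most $\ell/2<f_i$. Otherwise there is one piece, of length $F2^{-J}\le\langle f_i\rangle+\gamma\lambda$. Thus each moved cell satisfies

$$h_c\le\big(f_i+\langle f_i\rangle+\gamma\lambda\big)/r.\tag{5}$$

Summing over the cells of the block gives

$$\Big\langle\sum_ch_c^2\Pr(c\text{ moves to serve }f_i)\Big\rangle\le\frac{2\langle f_i^2\rangle+\gamma\lambda^2}{r}.\tag{6}$$

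**Step 4: the decomposition.** For each $i$, start every cell at its home and perform two stages.

1. The reservoir of each light $b$ serves its demand, sending the moved cells to $b$. The expected mass vector is now $q_i'$.
2. If $0<s_{ia}\le\rho_a$, the ordinary blocks of $a$ serve their demands. If $s_{ia}>\rho_a$, every cell still at $a$ moves with probability $s_{ia}/q_i'(a)$. Each cell moved in this stage goes to a state drawn in proportion to $(q_i-q_i')^+$.

No cell moves twice, and the final expected mass vector is $q_i$. Let $\mu_{ic}$ be the law of the final state of cell $c$. This is a cell decomposition with $\mu_0=0$.

For index $i$, the expected mass arriving at a light state $a$ is $d_{ia}^+$. Each arriving cell satisfies

$$h_c\le\big(d_{ia}^++\langle d_{ia}^-\rangle+\gamma\eta\big)/r.\tag{7}$$

In stage 1 this follows from (5). In stage 2 it holds because $d_{ia}>\eta$.

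**Step 5: splitting the fluctuation.** In the merged factor, cell $c$ follows index $\sigma(c)$. Call its arrival at $a$ *large* if $a$ is light and $y_{\sigma(c),a}>T$. Write

$$q(a)/\bar q_a-1=U_a+B_a,\qquad U_a=\sum_cU_{ca},\qquad B_a=\sum_cB_{ca}.$$

Here $B_{ca}=h_c/\bar q_a$ for a large arrival at $a$. The term $U_{ca}$ equals $h_c/\bar q_a$ for any other arrival at $a$, and $-h_c/\bar q_a$ for a departure from $a$. Both are zero in all other cases.

Let $\phi(y)=(1+y)\log(1+y)-y$, so that $\mathrm{KL}(q\|\bar q)=\sum_a\bar q_a\phi(U_a+B_a)$. Let $\tilde\phi$ equal $y^2$ for $y\le0$ and $\phi(y)$ for $y\ge0$. This function is convex, dominates $\phi$, and is at most $y^2$. For $y\ge0$ it is also at most $y\log(1+y)$. Midpoint convexity gives

$$\phi(U_a+B_a)\le2U_a^2+B_a\log(1+2B_a).\tag{8}$$

Define

$$Q_a=\langle d_{ia}^2/\bar q_a;\,y_{ia}\le T\rangle,\qquad W_a=\langle d_{ia};\,y_{ia}>T\rangle.$$

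Then $-\mathbb EU_a=\mathbb EB_a\le W_a/\bar q_a\le1$.

**Step 6: the quadratic term.** Fix $a$, and let $u_c(i)=\mathbb E[U_{ca}\mid\sigma(c)=i]$. For $c\ne c'$ and $I$ uniform on $[m]$,

$$\mathrm{Cov}(U_{ca},U_{c'a})=-\frac{\mathrm{Cov}(u_c(I),u_{c'}(I))}{m-1}.$$

Since $\mathrm{Var}\sum_cu_c(I)\ge0$, these covariances sum to at most $\sum_c\mathrm{Var}(u_c(I))/(m-1)$. Hence

$$\mathbb EU_a^2\le2\sum_c\mathbb EU_{ca}^2+W_a/\bar q_a.\tag{9}$$

We now bound $\Sigma=\sum_{a,c}\bar q_a\,\mathbb EU_{ca}^2$. It has three kinds of contributions.

- *Arrivals at a light state $a$ that are not large.* By (7) and $\langle d_{ia}^+\rangle\langle d_{ia}^-\rangle\le\langle(d_{ia}^-)^2\rangle$, these contribute at most $(Q_a+\gamma\eta)/r$.

- *Stage 1 departures from the reservoir of $b$.* The host has mass at least $2\eta$. By (6), these contribute at most $(\langle g_{ib}^2\rangle/\eta+\gamma\eta)/r$. Since $\bar q_b<\eta$ and $g_{ib}\le\eta$, this is at most $(Q_b+W_b+\gamma\eta)/r$.

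- *Stage 2 departures from $a$, and arrivals of those cells at heavy states.* Each move contributes at most $2h_c^2/\eta_a$. By (4) and (6), indices with $s_{ia}\le\rho_a$ contribute at most
$$\frac{8\langle s_{ia}^2;\,s_{ia}\le\rho_a\rangle}{r\bar q_a}+\frac{2\gamma\rho_a}{r}.$$
For any other index, $h_c\le\eta_a/r$ and $s_{ia}>\bar q_a/2$ bound the contribution, before averaging, by $2s_{ia}/r\le4s_{ia}^2/(r\bar q_a)$. The total is at most $(8Q_a+2\gamma\rho_a)/r$.

Since $K\eta=1/4$ and $\sum_a\rho_a\le1$, we obtain

$$\Sigma\le\frac1r\Big(3\gamma+\sum_a(10Q_a+W_a)\Big).\tag{10}$$

**Step 7: large arrivals.** Given $(\sigma(c),w_c)$, each other cell follows an index that is uniform on the remaining $m-1$. The conditional mean of $B_a-B_{ca}$ is therefore at most $\frac m{m-1}\mathbb EB_a\le2$. By Jensen's inequality,

$$\mathbb E[B_a\log(1+2B_a)]\le\sum_c\mathbb E[B_{ca}\log(5+2B_{ca})].$$

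Now use (7), the bound $W_a\le\bar q_a$, and $\log(x+2t)\le\log x+t$ for $x\ge5$ and $t\ge0$. This gives

$$\bar q_a\,\mathbb E[B_a\log(1+2B_a)]\le\Big\langle d_{ia}\log\Big(5+\frac{2(y_{ia}+1)}r\Big);\,y_{ia}>T\Big\rangle+\frac{\gamma\eta}r.\tag{11}$$

**Step 8: comparison.** Combining (8)–(11),

$$\mathbb E\,\mathrm{KL}(q\|\bar q)\le\gamma+\sum_a\bar q_a\langle\psi(y_{ia})\rangle,$$

where

$$\psi(y)=\begin{cases}40y^2/r,&y\le T,\\ y\big[2+4/r+\log\big(5+2(y+1)/r\big)\big],&y>T.\end{cases}$$

On the other hand, $\langle\mathrm{KL}(q_i\|\bar q)\rangle=\sum_a\bar q_a\langle\phi(y_{ia})\rangle$. Some $y_{ia}$ is nonzero, so it remains to check that $\psi(y)<\phi(y)$ for $y\ge-1$, $y\ne0$.

The ratio $\phi(y)/y^2=\int_0^1\frac{1-t}{1+ty}\,dt$ is decreasing. At $y=200$ it exceeds $0.021$, while $40/r=0.02$. This covers $y\le T$.

For $y>T$, we have $\phi(y)\ge y(\log y-1)$ and $e^{3.002}(5.001+0.001y)<y$. These give $\psi(y)<\phi(y)$. ∎

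### A.4 Item 1 of Theorems 3.2 and 4.1

Take $C=10^6$.

*Theorem 3.2.* Suppose a minimizer has unequal factors in a group of size $m$. If $K\le3$, apply Lemma A.1 to two unequal factors.

If $m\ge CK\log K$, apply Lemma A.2 to the whole group with $J=\lceil\log_2m\rceil$, so that $\gamma=0$. Its hypothesis holds because $m/(\log_2m+3)$ is increasing and, at $m=CK\log K$,

$$\log_2m+3\le23+2\log_2K\le100\log K.$$

In both cases, Lemma 3.1 shows that some realization of the merged factor strictly lowers $D$. This is a contradiction. ∎

*Theorem 4.1.* We use a standard estimate (see Paninski, 2003, for the i.i.d. case). Let $\hat\mu$ be the empirical distribution of $j$ independent draws, whose average law $p$ is supported on $s$ states. Then

$$\mathbb E\,\mathrm{KL}(\hat\mu\|p)\le\log\big(1+(s-1)/j\big).\tag{12}$$

This follows from $\mathrm{KL}\le\log(1+\chi^2)$, Jensen's inequality, and $\mathrm{Var}\,\hat\mu(a)\le p(a)(1-p(a))/j$.

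For a group of size $m$, take $\mu_0=0$ and $m$ cells of mass $1/m$, with $\mu_{ic}=q_i$. The merged factor is the empirical distribution of one draw from each $q_i$. By Lemma 3.1 and (12), the group can be merged while increasing $D$ by at most $m\log(1+(K-1)/m)\le K-1$.

For the second bound, let $t=m/(10^4K)$. If $t\ge2$, Lemma A.2 with $J=\lfloor t\rfloor-2$ bounds the increase by $8m2^{-t}\le CKe^{-t/100}$. If $t<2$, then $K-1\le CKe^{-t/100}$. Note that $t/100=m/(CK)$.

Start from a minimizer of $D$ and merge the groups one at a time. The increases add up to the stated bound. ∎

### A.5 Upper bound in item 2 of Theorem 4.1

Draw $\theta\sim\pi$. Given $\theta$, draw one random factor $q_v$ per group, independently across groups. Then draw $\mathbf z$ from these factors. Let $\nu_{\mathbf z}$ be the law of $\theta$ given $\mathbf z$ in this experiment. The usual evidence lower bound gives

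$$\log P(\mathbf z)\ge\mathbb E_{\nu_{\mathbf z}}\sum_n\log p_{\theta,x_n}(z_n)-\mathrm{KL}(\nu_{\mathbf z}\|\pi).$$

The KL term has mean $I(\theta;\mathbf z)$. By conditional independence, this is at most $\sum_vI(\theta;\mathbf z_v)$, where $\mathbf z_v$ collects the variables of group $v$. Therefore

$$D_{\rm A}\le\mathbb ED\le\sum_v\Big[I(\theta;\mathbf z_v)+m_v\,\mathbb E\,\mathrm{KL}(q_v\|p_{\theta,v})\Big].$$

We bound each bracket separately, writing $m$, $q$ and $p_\theta$ for $m_v$, $q_v$ and $p_{\theta,v}$.

**Bounded $m$.** Let $h=\mathbb EH(p_\theta)$. The choice $q=p_\theta$ makes the bracket at most $m(\log K-h)$. The choice $q=e_a$ with $a\sim p_\theta$ makes it at most $\log K+(m-1)h$. Average these bounds with weights $\frac{m-1}{2m-1}$ and $\frac m{2m-1}$. The terms in $h$ cancel, so one of the two choices gives at most

$$\frac{m^2}{2m-1}\log K.\tag{13}$$

**Large $m$.** Fix an integer $1\le j\le K$, and let $L=\sqrt{K/j}$. Put $A=\{a:p_\theta(a)>L/K\}$ and $t=p_\theta(A)$. Then $|A|\le jL$.

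Let $\hat\mu$ be the empirical distribution of $j$ draws from $p_\theta(\cdot\mid A)$, or a fixed point mass if $A$ is empty. Use the factor $q=t\hat\mu+p_\theta\mathbf 1_{A^c}$. By (12),

$$\mathbb E[\mathrm{KL}(q\|p_\theta)\mid\theta]\le t\log(2L).$$

There are at most $\binom{K+j-1}{j}\le(2eK/j)^j$ values of $\hat\mu$. Put $\xi(a)=\hat\mu(a)/2+1/(2K)$. The ratio $q/\xi$ is at most $2$ on $A$ and at most $2L$ elsewhere. Hence

$$\begin{aligned}I(\theta;\mathbf z_v)&\le H(\hat\mu)+I(\theta;\mathbf z_v\mid\hat\mu)\\&\le j\log(2eK/j)+m\,\mathbb E\,\mathrm{KL}(q\|\xi)\\&\le j\log(2eK/j)+m\,\mathbb E\big[t\log2+(1-t)\log(2L)\big].\end{aligned}$$

Here $H(\hat\mu)$ is the entropy of $\hat\mu$ as a random variable. The bracket is thus at most $j\log(2eK/j)+m\log(4L)$. With $R=K/m$ and $j=\lceil m/\log R\rceil$, this is at most

$$\Big(\frac12+\frac1m+o(1)\Big)\,m\log R,\tag{14}$$

where $o(1)\to0$ as $R\to\infty$, uniformly in $m$.

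Given $\varepsilon$, use (14) for $m$ above a large constant depending on $\varepsilon$, since $m/(2m-1)\to1/2$. Use (13) for the finitely many remaining $m$, where $\log K\sim\log(K/m)$. This gives $D_{\rm A}\le(1+\varepsilon)G$. ∎

### A.6 Lower bound in item 2 of Theorem 4.1

Equation (3) covers each fixed $m$. For large $m$ we use a random linear code.

**Lemma A.3.** Let $L$ be prime, $m\ge2$ and $K\ge9mL^2\log L$. Some mixture of i.i.d. laws on $K$ states has, for a group of size $m$,

$$\Delta\ge m\log(L/6)-\log K.$$

*Proof.* We attach a vector $u_a\in\mathbb F_L^m$ to each state $a=0,\dots,K-1$, with $u_0=0$. We require that every subspace of codimension $s\in\{1,2\}$ contain the vectors of at most $3K/L^s$ states.

To see that this is possible, draw $u_1,\dots,u_{K-1}$ independently and uniformly. By the Chernoff bound, a given such subspace contains more than $2(K-1)/L^s$ of them with probability at most $e^{-(K-1)/(3L^2)}$. There are at most $2L^{2m}$ subspaces to consider, and the hypothesis on $K$ makes the union bound less than one.

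For nonzero $\theta\in\mathbb F_L^m$, let $p_\theta$ be uniform on $A_\theta=\{a:\theta\cdot u_a=0\}$. Let $\pi(\theta)\propto|A_\theta|^m$. Counting the solutions $\theta$ gives

$$P(\mathbf z)=\big(L^{m-\operatorname{rank}(\mathbf z)}-1\big)/Z,$$

where $\operatorname{rank}(\mathbf z)$ is the rank of $u_{z_1},\dots,u_{z_m}$ and $Z$ is a constant.

For F-VI, take $q_1=e_0$ and all other factors uniform. The rank is then at most $m-1$, so

$$D_{\rm F}\le\log Z-(m-1)\log K-\log(L-1).$$

Now let $q$ be a shared factor with finite KL. The vectors in its support cannot span $\mathbb F_L^m$, so the support has at most $3K/L$ states.

Let $E_j$ be the set of states whose vectors lie in the span of the first $j$ draws from $q$. Then

$$\mathbb E[m-\operatorname{rank}(\mathbf z)]=\sum_{j=0}^{m-1}\mathbb E\,q(E_j).$$

For $j\le m-2$, we have $|E_j|\le3K/L^2$. Splitting the entropy according to membership in $E_j$ gives

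$$H(q)+q(E_j)\log L\le\log(6K/L).$$

For $j=m-1$, the left side is at most $\log(3K)$. Summing over $j$,

$$D_{\rm A}\ge\log Z-(m-1)\log(6K/L)-\log(3K).$$

Subtract the bound on $D_{\rm F}$ and use $(L-1)/3\ge L/6$. ∎

Let $R=K/m$ be large. By Bertrand's postulate, there is a prime $L$ between $\frac12\sqrt{R/(9\log R)}$ and $\sqrt{R/(9\log R)}$. Lemma A.3 applies, and $\log K\le m+\log R$. Hence

$$\Delta\ge\Big(\frac12-\frac1m-o(1)\Big)\,m\log R$$

as $R\to\infty$, uniformly in $m$.

Given $\varepsilon$, use this bound for large $m$, and (3) for the finitely many remaining $m\ge2$. Proposition 2.3 combines the groups into one model with $\Delta\ge(1-\varepsilon)G$. ∎
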